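\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sF}{\hat\sigma^2_{F}}
\newcommand{\sBL}{\hat\sigma^2_{BL}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Exact Efficiency of F-modeling based Empirical Bayes Estimation of Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F-modeling based estimator of Kwon and Zhao learns the Bayes rule for a variance, under the loss $(\sigma^2/\hat\sigma^2-1)^2$, from $N$ sample variances with $k$ degrees of freedom. We determine, with exact constants, how far its regret can be reduced. Regret is measured over a fixed compact range of the log sample variance, and the estimator is truncated to make its regret finite. Suppose that $k\to\infty$ with $k=o(N/\log N)$, and that the prior density of $\log\sigma^2$ is bounded, and bounded away from zero on that range. Then the minimax regret is asymptotically the fraction $(2/\pi)\{\arctan v-v/(1+v^2)\}$ of the regret of F-modeling, where $k\int_0^v\arctan x\,dx=\log(N/k^{1/2})$. Thus F-modeling is asymptotically minimax if and only if $k=o(\log N)$, and it loses a factor of order $(k/\log N)^{3/2}$ when $k\gg\log N$. For fixed $k\ge5$ it is locally asymptotically minimax at every prior, and the largest locally uniform improvement is asymptotic to an explicit multiple of $1/(N\log N)$. One estimator, which has no tuning parameter, attains both bounds.
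\end{abstract}

{\bf Keywords: degrees of freedom, exact minimax constant, regret, second-order efficiency.}

\section{Introduction}\label{sec:intro}

An empirical Bayes procedure uses many parallel experiments to imitate a Bayes rule whose prior is unknown (\citealp{Robbins:1956}). Its quality is measured by the regret, the amount by which its risk exceeds the Bayes risk. For continuous data, the two strategies described by \cite{Efron:2014} both involve a nonparametric estimation step: g-modeling estimates the prior, and f-modeling estimates the marginal density and its derivatives.

\cite{Kwon:Zhao:2023} found a problem where neither step is needed. Given $N$ sample variances with $k$ degrees of freedom, the Bayes rule under the loss $(\sigma^2/\hat\sigma^2-1)^2$ is a functional of the marginal distribution function $F$. They substituted the empirical distribution function and called the approach F-modeling. For fixed $k$, they proved uniform convergence to the Bayes rule on bounded sets. This leaves open whether the substitution makes full use of the data. The role of $k$ deserves particular attention, because the estimator weights the sample variances by their $(1-k/2)$-th powers. The simulations in that paper have $k=5$, whereas its two data examples have about thirty degrees of freedom.

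Optimal orders of the regret are known in several other models. \cite{Singh:1979} obtained rates in continuous exponential families. \cite{Polyanskiy:Wu:2021} determined the order for Poisson means and proved lower bounds for normal means; see \cite{Chen:Wu:2026} for sharp regret inequalities in the normal model and \cite{Kang:2026} for functions of the mean. \cite{Shen:Wu:2022} showed that Robbins' plug-in estimator is suboptimal for heavy-tailed priors. For sample variances with fixed $k$, \cite{Ignatiadis:Sen:2025} proved that nonparametric maximum likelihood estimates the marginal density at a nearly parametric rate. \cite{Zhao:Sugasawa:2026} bounded the regret of a kernel estimator of means with unknown variances. None of these results gives the efficiency of F-modeling, which requires constants as well as orders, and the dependence on $k$.

In this work, we compute that efficiency for the regret over a fixed compact range of the log sample variance. The starting point is that, on the logarithmic scale, the F-modeling based estimator is a ratio of two kernel estimators with bandwidth of order $1/k$. It therefore contains noise at frequencies up to order $k$, while a chi-square mixture has no detectable signal beyond a frequency of order $(k\log N)^{1/2}+\log N$. We remove the frequencies above an explicit cut-off and prove that no estimator can gain more. When $k\to\infty$ with $k=o(N/\log N)$ and the prior density obeys upper and lower bounds, this gives an efficiency curve with a transition at $k\asymp\log N$. For fixed $k\ge5$ and an arbitrary prior, it gives the first two terms of the local minimax regret.

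The frequency cut-off is a classical device. \cite{Zhang:1997} used it for empirical Bayes estimation of normal means and obtained an upper bound with the factor $(\log N)^{3/2}$, which reappears here for large $k$. Exact minimax constants for analytic densities, and the gain of order $1/(N\log N)$ over the empirical distribution function, go back to \cite{Golubev:Levit:1996}; see also \cite{Belitser:1998}. Our result for fixed $k$ is modeled on that theory, and we use its standard tool, the van Trees inequality (\citealp{Gill:Levit:1995}). Lower bounds for classes of analytic densities do not apply to mixtures, since every alternative must come from a nonnegative prior. \cite{Kim:2014} and \cite{Polyanskiy:Wu:2021} handled this constraint by perturbing the prior, obtaining bounds up to constant factors. Our perturbations reach the exact cut-off, even when the sampling model changes with $N$.

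\section{Band-limited Empirical Bayes Estimator for Variances}\label{sec:est}

Let $k\ge5$, and let the pairs $(\sigma_i^2,s_i^2)$, $i=0,1,\ldots,N$, be independent with
\begin{equation}\label{eq:model}
s_i^2\mid\sigma_i^2\sim\sigma_i^2\chi_k^2/k,\qquad \log\sigma_i^2\sim G .
\end{equation}
We begin with the finite Bayes problem of estimating $\sigma_0^2$ from $s_0^2,\ldots,s_N^2$; post-selection inference is treated in Corollary \ref{cor:ps}. Write $Y_i=\log s_i^2$ and fix a compact interval $J$ of length $|J|>0$. With $\hat\sigma_B^2$ denoting the Bayes rule, the regret of a positive estimator $\hat\sigma^2$ is
\begin{equation}\label{eq:regret}
R(\hat\sigma^2,G)=E\left[\left\{\left(\frac{\sigma_0^2}{\hat\sigma^2}-1\right)^2-\left(\frac{\sigma_0^2}{\hat\sigma_B^2}-1\right)^2\right\}\mathbb I(Y_0\in J)\right].
\end{equation}

Let $f$ be the marginal density of $Y_i$ and put $a_j=k/2-j$ for $j=0,1,2$. Define two probability densities
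\[
K_1(z)=a_1e^{a_1z}\,\mathbb I(z\le0),\qquad K_2(z)=a_1a_2\,(e^{a_2z}-e^{a_1z})\,\mathbb I(z\le0),
\]
and set $f_1=K_1*f$, $f_2=K_2*f$ and $r=f_1/f_2$. The first assertion below restates Theorem 2.3 of \cite{Kwon:Zhao:2023} on the logarithmic scale.

\begin{theorem}\label{thm:rep}
Under Model (\ref{eq:model}) with any prior, $\hat\sigma^2_B=ks_0^2/\{(k-4)r(Y_0)\}$. Write an arbitrary estimator as
\begin{equation}\label{eq:form}
\hat\sigma^2=\frac{k}{k-4}\,\frac{s_0^2}{\hat r(Y_0)},
\end{equation}
where the function $\hat r$ depends on $Y_1,\ldots,Y_N$. Then
\begin{equation}\label{eq:rep}
R(\hat\sigma^2,G)=\frac{a_2}{a_1}\int_JE\{\hat r(y)-r(y)\}^2f_2(y)\,dy .
\end{equation}
\end{theorem}

Write $\tilde u(\omega)=\int e^{\ii\omega z}u(z)\,dz$ for the Fourier transform, so that
\begin{equation}\label{eq:Kft}
\tilde K_1(\omega)=\frac{a_1}{a_1+\ii\omega},\qquad \tilde K_2(\omega)=\frac{a_1a_2}{(a_1+\ii\omega)(a_2+\ii\omega)}.
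\end{equation}
For $0<\Lambda\le\infty$, let $u^\Lambda$ be the function with Fourier transform $\tilde u(\omega)\mathbb I(|\omega|\le\Lambda)$, with $u^\infty=u$. Define
\[
\hat f_j^\Lambda(y)=\frac1N\sum_{i=1}^NK_j^\Lambda(y-Y_i),\qquad j=1,2 .
\]
Taking $\hat r=\hat f_1^\infty/\hat f_2^\infty$ in (\ref{eq:form}) gives
\begin{equation}\label{eq:KZ}
\frac k2\left\{\frac{\sum_{i\ge1:\,s_i^2\ge s_0^2}(s_i^2)^{-(k/2-2)}}{\sum_{i\ge1:\,s_i^2\ge s_0^2}(s_i^2)^{-(k/2-1)}}-s_0^2\right\},
\end{equation}
which is the F-modeling based estimator.

As it stands, (\ref{eq:KZ}) has infinite regret. With positive probability $Y_{\max}=\max_{i\ge1}Y_i$ lies in the interior of $J$. Then $\hat r(y)\sim\{a_2(Y_{\max}-y)\}^{-1}$ as $y\uparrow Y_{\max}$, which is not square integrable. A mild truncation removes this defect. Let $\hat r^\Lambda(y)$ be the point of $[1/N,N]$ nearest to $\hat f_1^\Lambda(y)/\hat f_2^\Lambda(y)$ if $\hat f_2^\Lambda(y)>0$, and let $\hat r^\Lambda(y)=k/(k-4)$ otherwise. We write $\sF$ for (\ref{eq:form}) with $\hat r=\hat r^\infty$. In the settings studied below, and for large $N$, the truncation is active at any given $y\in J$ with probability at most $N^{-10}$.

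To define the cut-off, put
\[
n=N/k^{1/2},\qquad \Psi(v)=\int_0^v\arctan x\,dx=v\arctan v-\tfrac12\log(1+v^2).
\]
For $n>1$, define $v_N>0$ and $\Omega$ by
\begin{equation}\label{eq:cutoff}
k\Psi(v_N)=\log n,\qquad \Omega=kv_N/2 .
\end{equation}
The proposed band-limited estimator $\sBL$ is (\ref{eq:form}) with $\hat r=\hat r^\Omega$. It evaluates the F-modeling formula after smoothing the empirical distribution of the $Y_i$ by the kernel $\sin(\Omega z)/(\pi z)$. The cut-off is determined by $N$ and $k$, and the estimator uses no knowledge of $J$ or of the prior.

\section{Theoretical Properties}\label{sec:theory}

All limits are taken as $N\to\infty$. Let $\cU(G_0,\epsilon)=\{G:\sup_A|G(A)-G_0(A)|\le\epsilon\}$ denote a total variation neighborhood of a prior $G_0$.

First, we let the degrees of freedom $k=k_N$ grow, subject to
\begin{equation}\label{eq:growth}
k\to\infty,\qquad k\log N/N\to0 .
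\end{equation}
Fix $0<\delta<M$ with $\delta|J|<1$. Let $\cG$ be the class of priors $G$ having a density $g$ such that $g\le M$ on $\mathbb R$ and $g\ge\delta$ on $J$. No smoothness is required. Any finite mixture of inverse gamma or log-normal priors for $\sigma^2$ belongs to $\cG$ for suitable $\delta$ and $M$. Define
\begin{equation}\label{eq:rho}
\rho(v)=\frac4\pi\int_0^v\frac{x^2\,dx}{(1+x^2)^2}=\frac2\pi\left(\arctan v-\frac v{1+v^2}\right),
\end{equation}
which increases from $\rho(0)=0$ to $\rho(\infty)=1$.

\begin{theorem}\label{thm:upper}
Assume Model (\ref{eq:model}) and condition (\ref{eq:growth}). Uniformly over $G\in\cG$,
\[
R(\sF,G)=\{1+o(1)\}\frac{k|J|}{8N},\qquad R(\sBL,G)=\{1+o(1)\}\,\rho(v_N)\,\frac{k|J|}{8N}.
\]
\end{theorem}

The proposed estimator thus multiplies the regret by the same factor $\rho(v_N)$ at every prior in $\cG$. Our main result is that this factor cannot be lowered, even if the prior is known to lie in a small neighborhood of a given one.

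\begin{theorem}\label{thm:lower}
Under the conditions of Theorem \ref{thm:upper}, for every $G_0\in\cG$ and every $0<\epsilon\le1$,
\[
\inf_{\hat\sigma^2}\ \sup_{G\in\cG\cap\,\cU(G_0,\epsilon)}R(\hat\sigma^2,G)=\{1+o(1)\}\,\rho(v_N)\,\frac{k|J|}{8N},
\]
where the infimum is over all estimators.
\end{theorem}

The choice $\epsilon=1$ gives the minimax regret over $\cG$. We call $\rho(v_N)$ the efficiency of $\sF$.

\begin{corollary}\label{cor:phase}
Under the conditions of Theorem \ref{thm:upper}, $\sF$ is asymptotically minimax over $\cG$ if and only if $k=o(\log N)$. It attains the minimax order if and only if $k=O(\log N)$. If $k/\log N\to\infty$, then
\[
\rho(v_N)\sim\frac4{3\pi}\left(\frac{2\log n}k\right)^{3/2},\qquad
\inf_{\hat\sigma^2}\sup_{G\in\cG}R(\hat\sigma^2,G)\sim\frac{\sqrt2\,|J|}{3\pi}\,\frac{(\log n)^{3/2}}{k^{1/2}N}.
\]
\end{corollary}

In the last regime, more accurate sample variances lower the minimax regret but raise the regret of $\sF$. The loss can exceed the whole benefit of pooling. Consider $\hat\sigma_U^2=ks_0^2/(k-4)$, the best multiple of $s_0^2$, which ignores the other $N$ observations.

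\begin{corollary}\label{cor:pool}
Assume (\ref{eq:growth}). Let $G\in\cG$ have a density $g$ with a bounded continuous derivative and with $I_J=\int_Jg'^2/g>0$. Then
\[
\frac{R(\sF,G)}{R(\hat\sigma^2_U,G)}\sim\frac{|J|}{32I_J}\,\frac{k^3}N,\qquad
\frac{R(\sBL,G)}{R(\hat\sigma^2_U,G)}=O\left\{\frac{(k\log N)^{3/2}}N\right\}.
\]
\end{corollary}

For such priors, $\sF$ is worse than no pooling once $k\gg N^{1/3}$. The proposed estimator remains better than no pooling for all $k=o(N^{2/3}/\log N)$.

Next, we turn to fixed $k$ and arbitrary priors, including discrete ones. Put $\ell_y=K_1-r(y)K_2$ and
\[
W(G)=\frac{a_2}{a_1}\int_J\frac{\int\ell_y(z)^2f(y-z)\,dz}{f_2(y)}\,dy,\qquad
S(G)=a_1a_2\int_J\frac{f(y)}{f_2(y)}\,dy .
\]
Both quantities are finite and positive for every prior.

\begin{theorem}\label{thm:fixed}
Assume Model (\ref{eq:model}) with fixed $k\ge5$. Let $G_0$ be any prior and $0<\epsilon\le1/2$. Uniformly over $G\in\cU(G_0,\epsilon)$,
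\begin{equation}\label{eq:fixedupper}
R(\sF,G)=\frac{W(G)}N+\frac{o(1)}{N\log N},\qquad
R(\sBL,G)=\frac{W(G)}N-\frac{S(G)+o(1)}{N\log N}.
\end{equation}
Moreover,
\begin{equation}\label{eq:fixedlower}
\sup_{\hat\sigma^2}\ \inf_{G\in\cU(G_0,\epsilon)}\frac{N\log N}{S(G)}\left\{R(\sF,G)-R(\hat\sigma^2,G)\right\}\to1 .
\end{equation}
\end{theorem}

Hence, for fixed $k$, the leading term of the regret of $\sF$ cannot be reduced throughout any neighborhood. Nevertheless $\sBL$ eventually has smaller regret at every prior, and its gain is asymptotically the largest possible.

The lower bounds do not rely on heavy-tailed priors, nor on letting the prior change with $N$.

\begin{corollary}\label{cor:generic}
(i) Theorem \ref{thm:lower} and (\ref{eq:fixedlower}) remain true when $G$ is further required to have compact support.

(ii) Fix any sequence of estimators. Under (\ref{eq:growth}), the priors $G\in\cG$ for which
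\[
\limsup_{N\to\infty}R(\hat\sigma^2,G)/R(\sBL,G)<1
\]
form a meagre subset of $\cG$ in the total variation metric. For fixed $k\ge5$, the priors for which
\[
\liminf_{N\to\infty}N\log N\,\{R(\sBL,G)-R(\hat\sigma^2,G)\}>0
\]
form a meagre subset of the space of all priors.
\end{corollary}

The priors in (i) satisfy the moment conditions of \cite{Kwon:Zhao:2023}; no common bound on their supports is imposed. Both spaces in (ii) are complete, so the complements of the exceptional sets are dense.

Finally, consider post-selection inference with the selected set $\mathcal C=\{0\le i\le N:Y_i\in J\}$ and the loss $\sum_{i\in\mathcal C}(\sigma_i^2/\hat\sigma_i^2-1)^2$. Apply $\sF$ and $\sBL$ to each coordinate in turn, with the other $N$ coordinates in the role of $s_1^2,\ldots,s_N^2$.

\begin{corollary}\label{cor:ps}
Theorems \ref{thm:upper}--\ref{thm:fixed} hold with $R$ replaced by the post-selection regret divided by $N+1$, and with $\hat\sigma^2$ ranging over all vector estimators. They also hold if the sums in (\ref{eq:KZ}) include the coordinate being estimated, as in the simultaneous estimator of \cite{Kwon:Zhao:2023}.
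\end{corollary}

\section{Numerical illustration}\label{sec:num}

By (\ref{eq:cutoff}), the efficiency depends on $N$ and $k$ only through $k/\log n$. Table \ref{tab:eff} lists some values.

\begin{table}[h!]
\centering
\begin{tabular}{|c|ccccc|}\hline
$k/\log n$ & 0.26 & 0.71 & 2.28 & 8.32 & 32.3\\
$v_N$ & 4 & 2 & 1 & 0.5 & 0.25\\
$\rho(v_N)$ & 0.694 & 0.450 & 0.182 & 0.041 & 0.006\\ \hline
\end{tabular}
\caption{Asymptotic efficiency of the F-modeling based estimator under (\ref{eq:growth}).}\label{tab:eff}
\end{table}

In the data analysis of \cite{Kwon:Zhao:2023}, the colon cancer and leukemia data have $N=2000$ and $N=7128$ genes. Splitting the subjects into halves leaves about $29$ and $34$ degrees of freedom. In both cases $\rho(v_N)\approx0.08$. These numbers are evaluations of the asymptotic formula, not simulation results. They compare regrets, which may be a small part of the total risk.

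\section{Conclusion}\label{sec:conclusion}

For the regret (\ref{eq:regret}) and the priors considered here, substituting the empirical distribution function is efficient to first order when the degrees of freedom are small relative to $\log N$, and only then. A frequency cut-off determined by $N$ and $k$ recovers the lost efficiency. For fixed $k$, it also attains the optimal second-order term.

The theorems concern a fixed range $J$ and equal degrees of freedom, so they do not describe the extreme order statistics of the sample variances. When $k$ grows they also use the bounds on the prior density. We have not determined the exact constant for growing $k$ when the prior has atoms or gaps, or when its support is confined to a known interval.

\appendix

\section{Technical proofs}

\textbf{Proof of Theorem \ref{thm:rep}.} For $j=0,1,2$, let
\[
p_j(z)=\frac{a_0^{a_j}}{\Gamma(a_j)}\exp(a_jz-a_0e^z).
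\]
This is the density of $\log(X/a_0)$ for a gamma variable $X$ with shape $a_j$ and unit scale. In particular, $f=p_0*G$. Differentiation gives $p_{j-1}=p_j-p_j'/a_j$ for $j=1,2$, that is, $\tilde p_{j-1}=(1+\ii\omega/a_j)\tilde p_j$. By (\ref{eq:Kft}), $p_j=K_j*p_0$, and so $f_j=p_j*G$. Since $e^{-z}p_0=(a_0/a_1)p_1$ and $e^{-2z}p_0=\{a_0^2/(a_1a_2)\}p_2$,
\[
E(\sigma_0^2\mid Y_0=y)=\frac{a_0e^yf_1(y)}{a_1f(y)},\qquad
E(\sigma_0^4\mid Y_0=y)=\frac{a_0^2e^{2y}f_2(y)}{a_1a_2f(y)}.
\]
The posterior expected loss of (\ref{eq:form}) is therefore $1+(a_2/a_1)(f_2\hat r^2-2f_1\hat r)/f$. It is minimized at $\hat r=r$ and exceeds its minimum by $(a_2/a_1)(\hat r-r)^2f_2/f$. Integrating against $f$ over $J$ proves (\ref{eq:rep}). \qed

\vspace{2ex}
The remaining proofs treat two settings together.
\begin{itemize}
\item[] Setting A: condition (\ref{eq:growth}) holds and $G\in\cG$.
\item[] Setting B: $k\ge5$ is fixed and $G\in\cU(G_0,1/2)$.
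\end{itemize}
Throughout, $N$ is large. The positive constants $c,C$ and all $O$ and $o$ terms are uniform in $G$ and in $y\in J$. Constants may depend on $J,\delta,M$ in Setting A, and on $J,k,G_0$ in Setting B. Note that $a_j\asymp k$, $\log n\asymp\log N$ and $\Psi(v)\asymp\min(v^2,v)$. Hence
\begin{equation}\label{eq:Omega}
\Omega\asymp(k\log N)^{1/2}+\log N .
\end{equation}
In Setting A it follows that $\min(\Omega,k)/k^{1/2}\to\infty$. In Setting B, $\pi\Omega\sim\log N$, because $\Psi(v)\sim\pi v/2$ as $v\to\infty$.

We write $f_0=f$ and $\|u\|_y^2=\int u(z)^2f(y-z)\,dz$; the symbols $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ denote the usual Lebesgue norms. We also put
\begin{equation}\label{eq:K}
K=K_1-K_2=-K_2'/a_2,\qquad \tilde K(\omega)=\frac{\ii\omega}{a_2}\tilde K_2(\omega),\qquad\text{so that}\quad \ell_y=K+\{1-r(y)\}K_2 .
\end{equation}

\begin{lemma}\label{lem:basic}
In either setting the following hold.

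(a) For $j=0,1,2$, we have $f_j\le C$, $|f_j'|\le|p_j'|*G\le Ck^{1/2}$ and $|f_j''|\le Ck$ on $\mathbb R$. On $J$,
\[
f_j\ge c,\qquad |1-r|+|f/f_2-1|\le Ck^{-1/2},\qquad |r'|\le C .
\]

(b) If $|\omega|\ge\Omega$, then $|\tilde p_0(\omega)|^2\le n^{-|\omega|/\Omega}$. If $|\omega|\le\Omega$, then $|\tilde p_0(\omega)|^{-2}\le(1+v_N^2)\,n^{|\omega|/\Omega}$.

(c) If $u$ is square integrable and $\tilde u$ has finite total variation $\TV(\tilde u)$, then
\[
\bigl|\,\|u\|_y-f(y)^{1/2}\|u\|_2\bigr|\le Ck^{1/4}\,\TV(\tilde u),\qquad y\in J .
\]
\end{lemma}

\textbf{Proof.} (a) With $x=a_0e^z$, we have $p_j'=(a_j-x)p_j$ and $p_j''=\{(a_j-x)^2-x\}p_j$. The gamma moments give $\|p_j'\|_1\le a_j^{1/2}$ and $\|p_j''\|_1\le2a_j$. The bounds on $\mathbb R$ follow from $g\le M$ in Setting A, and from the boundedness of $p_j,p_j',p_j''$ in Setting B.

In Setting A, the central limit theorem shows that $p_j$ gives mass tending to $1/2$ to each of $[0,|J|/2]$ and $[-|J|/2,0]$. For $y\in J$, the set $y-J$ contains one of these intervals, so $f_j(y)\ge\delta/3$. In Setting B, some fixed compact interval has mass at least $1/4$ under every $G$, and $p_j$ is positive and continuous. Thus $f_j\ge c$ on $J$ in both settings. The other bounds follow from $f_{j-1}=f_j-f_j'/a_j$, which gives in particular
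\begin{equation}\label{eq:score}
r=1-\frac{f_2'}{a_2f_2}.
\end{equation}

(b) We have $\tilde p_0(\omega)=a_0^{-\ii\omega}\Gamma(a_0+\ii\omega)/\Gamma(a_0)$. The product formula for the gamma function gives
\[
-\log|\tilde p_0(\omega)|^2=\sum_{j\ge0}\log\left\{1+\frac{\omega^2}{(a_0+j)^2}\right\}.
\]
Put $v=|\omega|/a_0$. Differentiating in $\omega$ shows that $\int_{a_0}^\infty\log(1+\omega^2/x^2)\,dx=k\Psi(v)$. The sum therefore lies between $k\Psi(v)$ and $k\Psi(v)+\log(1+v^2)$. Since $\Psi$ is convex and $\Psi(0)=0$, the quantity $k\Psi(tv_N)$ is at least $t\log n$ for $t\ge1$, and at most $t\log n$ for $0\le t\le1$. Take $t=|\omega|/\Omega$.

(c) The Fourier transform of $\ii zu(z)$ is the finite measure $d\tilde u$, so $|zu(z)|\le\TV(\tilde u)$ almost everywhere. By (a), $|f(y-z)^{1/2}-f(y)^{1/2}|\le C\min(1,k^{1/2}|z|)$. The triangle inequality bounds the left side of (c) by $C\,\TV(\tilde u)\{\int\min(z^{-2},k)\,dz\}^{1/2}$, and the integral equals $4k^{1/2}$. \qed

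\begin{lemma}\label{lem:lin}
Let $\Lambda\in\{\Omega,\infty\}$, $m=\min(\Lambda,k)$ and $\eta=\{(k+\log N)\log N/N\}^{1/4}$, so that $\eta\to0$. The estimator (\ref{eq:form}) with $\hat r=\hat r^\Lambda$ satisfies
\[
NR(\hat\sigma^2,G)=\{1+O(\eta)\}\frac{a_2}{a_1}\int_J\frac{\|\ell_y^\Lambda\|_y^2}{f_2(y)}\,dy+O(b_N),
\]
where $b_N=m^2k^{-3/2}$ in Setting A and $b_N=(\log N)^{-2}$ in Setting B.
\end{lemma}

\textbf{Proof.} Let $\beta_j=E\hat f_j^\Lambda-f_j$ and $\beta=\beta_1-r\beta_2$. We first show that
\begin{equation}\label{eq:bias}
\|\beta_j\|_\infty\le C(k/N)^{1/2},\qquad N\int_J\beta^2\le Cb_N .
\end{equation}
The biases vanish if $\Lambda=\infty$. If $\Lambda=\Omega$, then $\tilde\beta_j=-\tilde K_j\tilde p_0\tilde G\,\mathbb I(|\omega|>\Omega)$, where $\tilde G$ is the characteristic function of $G$. By Lemma \ref{lem:basic}(b) and (\ref{eq:Omega}),
\begin{equation}\label{eq:tail}
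\int_{|\omega|>\Omega}|\tilde p_0|^2\le\frac{2\Omega}{n\log n}\le\frac{Ck}N,\qquad
\int_{|\omega|>\Omega}|\tilde p_0|\le\frac{4\Omega}{n^{1/2}\log n}.
\end{equation}
In Setting B, (\ref{eq:bias}) follows from (\ref{eq:tail}), $|\tilde G|\le1$ and $|\tilde K_j(\omega)|\le\min(1,C/|\omega|)$.

In Setting A, $\|\tilde G\|_2^2\le2\pi M$. The Cauchy--Schwarz inequality and the first part of (\ref{eq:tail}) give the bound on $\|\beta_j\|_\infty$. Also $\|\beta_2\|_2^2\le M/n$. Since $|\tilde K(\omega)|\le C\min(1,|\omega|/k)$,
\[
\|\beta_1-\beta_2\|_2^2\le M\sup_{|\omega|>\Omega}|\tilde K\tilde p_0|^2\le C\frac{m^2}{k^2}\sup_{t\ge1}t^2n^{-t}=\frac{Cm^2}{k^2n}.
\]
Now $\beta=(\beta_1-\beta_2)+(1-r)\beta_2$, and $(1-r)^2\le C/k\le Cm^2/k^2$ on $J$. As $N/n=k^{1/2}$, this proves (\ref{eq:bias}).

Fix $y\in J$. The variables $K_j^\Lambda(y-Y_i)$ are bounded in absolute value by $\max(a_1,\Omega)\le C(k+\log N)$. Their variance is at most $C\|K_j\|_2^2\le Ck$, and their bias is $o(\eta)$. By Bernstein's inequality, the event
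\[
\mathcal E=\{|\hat f_j^\Lambda(y)/f_j(y)-1|\le\eta\text{ for }j=1,2\}
\]
fails with probability at most $4\exp\{-cN\eta^2/(k+\log N)\}=4\exp(-c\eta^{-2}\log N)\le N^{-10}$.

Put
\[
D=\hat f_1^\Lambda(y)-r(y)\hat f_2^\Lambda(y)=\frac1N\sum_{i=1}^N\ell_y^\Lambda(y-Y_i).
\]
On $\mathcal E$ the truncation is inactive, because $c\le r(y)\le C$. Hence $\hat r^\Lambda(y)-r(y)=D/\hat f_2^\Lambda(y)$ on $\mathcal E$. Both $|\hat r^\Lambda(y)-r(y)|$ and $|D|$ are always at most $N$. Consequently,
\[
E\{\hat r^\Lambda(y)-r(y)\}^2=\{1+O(\eta)\}\frac{ED^2}{f_2(y)^2}+O(N^{-8}).
\]
Finally, $NED^2=\|\ell_y^\Lambda\|_y^2+(N-1)\beta(y)^2$. The lemma follows from (\ref{eq:rep}) and (\ref{eq:bias}). \qed

\vspace{2ex}
\textbf{Proof of Theorem \ref{thm:upper}.} Replacing $a_1$ and $a_2$ by $a_0$ changes $|\tilde K(\omega)|^2$ by a factor $1+O(1/k)$, uniformly in $\omega$. Hence, for any $\Lambda\in(0,\infty]$ and $m=\min(\Lambda,k)$,
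\begin{equation}\label{eq:Knorm}
\|K^\Lambda\|_2^2=\frac1{2\pi}\int_{-\Lambda}^\Lambda\frac{a_1^2\omega^2\,d\omega}{(a_1^2+\omega^2)(a_2^2+\omega^2)}
=\{1+O(1/k)\}\frac k8\,\rho(2\Lambda/k)\asymp\frac{m^3}{k^2}.
\end{equation}
Now take $\Lambda\in\{\Omega,\infty\}$, so that $m/k^{1/2}\to\infty$. We have $\tilde K(0)=0$ and $|\tilde K'(\omega)|\le Ck/(k^2+\omega^2)$. The Fourier transform of $K^\Lambda$ thus has total variation at most $Cm/k$, including any jumps at $\pm\Lambda$. Since $k^{1/4}m/k=o(m^{3/2}/k)$, Lemma \ref{lem:basic}(c) gives
\[
\|K^\Lambda\|_y^2=\{1+o(1)\}f(y)\|K^\Lambda\|_2^2 .
\]
Furthermore, $\|K_2^\Lambda\|_2^2\le Cm$, so $\{1-r(y)\}^2\|K_2^\Lambda\|_y^2\le Cm/k=o(m^3/k^2)$. By (\ref{eq:K}),
\[
\|\ell_y^\Lambda\|_y^2=\{1+o(1)\}f(y)\,\frac k8\,\rho(2\Lambda/k).
\]
Insert this into Lemma \ref{lem:lin}, and use $f/f_2\to1$, $a_2/a_1\to1$ and $b_N=o(m^3/k^2)$. \qed

\vspace{2ex}
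Both lower bounds rest on the next lemma. It shows that localized perturbations of $f$, with frequencies up to any fixed fraction of $\Omega$ below one, can be realized simultaneously by genuine priors.

Fix a prior $G_*$, admissible in the setting under consideration, such that
\begin{equation}\label{eq:cauchy}
G_*(dt)\ge c\,(1+t^2)^{-1}\,dt .
\end{equation}
Fix also $0<\gamma<1/4$. In the lower bound arguments, $f_j$, $r$, $\ell_y$ and $\|\cdot\|_y$ refer to $G_*$, and constants may depend on $G_*$ and $\gamma$. Put
\[
Q_y(u)=\int\frac{u(z)^2}{f(y-z)}\,dz .
\]

\begin{lemma}\label{lem:lower}
Suppose that for each $N$ there are a continuous function $B\ge0$ on $J$ and real functions $u_y$, $y\in J$, such that

(i) $Q_y(u_y)=1$ and $\|(1+kz^2)u_y\|_2\le C$;

(ii) $\tilde u_y(\omega)=0$ for $\omega=0$ and for $|\omega|\ge(1-\gamma)\Omega$;

(iii) $(\int\ell_yu_y)^2\ge B(y)$.

\noindent Then, for all large $N$ and every estimator, there is a prior $G\ll G_*$ with $|dG/dG_*-1|\le n^{-\gamma/5}$ and
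\[
NR(\hat\sigma^2,G)\ge\frac{a_2}{a_1}\int_J\frac{B(y)}{f_2(y)}\,dy-k^{-1/2}n^{-\gamma/9}.
\]
\end{lemma}

\textbf{Proof.} We write $\lambda$ for a factor of the form $C(\log N)^C$, which may change from line to line. By (\ref{eq:Omega}), $\Omega\le\lambda k^{1/2}$ and $v_N\le\lambda$.

\emph{Step 1: deconvolution.} Divide $J$ into $d=\lceil k^{1/2}n^{\gamma/8}\rceil$ closed intervals $J_1,\ldots,J_d$ of equal length. Let $y_l$ maximize $B$ on $J_l$, and put $h_l(x)=u_{y_l}(y_l-x)$. Define the real function $w_l$ by $\tilde w_l=\tilde h_l/\tilde p_0$. We claim that
\begin{equation}\label{eq:w}
|w_l(t)|\le\frac{\lambda\,k^{1/4}n^{(1-\gamma)/2}}{1+k(t-y_l)^2}.
\end{equation}

Let $\psi$ be the digamma function. Then $\tilde p_0'/\tilde p_0=\ii\{\psi(a_0+\ii\omega)-\log a_0\}$. We have $|\psi(a_0)-\log a_0|\le1/a_0$ and $|\psi'(a_0+\ii\omega)|\le\sum_{j\ge0}(a_0+j)^{-2}\le C/k$. On $[-\Omega,\Omega]$, the function $\tilde p_0'/\tilde p_0$ is thus bounded by $\lambda k^{-1/2}$, and its derivative by $C/k$. With Lemma \ref{lem:basic}(b), this yields
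\[
|(1/\tilde p_0)^{(j)}(\omega)|\le\lambda k^{-j/2}n^{(1-\gamma)/2},\qquad|\omega|\le(1-\gamma)\Omega,\quad j=0,1,2 .
\]
The Fourier transform of $w_l(y_l+\cdot)$ is $H/\tilde p_0$, where $H(\omega)=\tilde u_{y_l}(-\omega)$. By (i), $\|H^{(j)}\|_2\le Ck^{-j/2}$ for $j=0,1,2$. Leibniz's rule, (ii) and the Cauchy--Schwarz inequality give
\[
\|H/\tilde p_0\|_1+k\|(H/\tilde p_0)''\|_1\le\lambda\,\Omega^{1/2}n^{(1-\gamma)/2}.
\]
Fourier inversion proves (\ref{eq:w}). In particular, $w_l$ is integrable, $\int w_l=0$ by (ii), and $p_0*w_l=h_l$.

\emph{Step 2: the priors.} Let $\tau=N^{-1/2}n^{\gamma/8}$ and define
\[
G_\xi(dt)=G_*(dt)+\sum_{l=1}^d\xi_lw_l(t)\,dt,\qquad\xi\in[-\tau,\tau]^d .
\]
Each $J_l$ has length at most $Ck^{-1/2}$, so
\[
\sum_{l=1}^d\frac1{1+k(t-y_l)^2}\le Cd\int_J\frac{dy}{1+k(t-y)^2}\le\frac{Cn^{\gamma/8}}{1+t^2}.
\]
Since $N^{-1/2}k^{1/4}=n^{-1/2}$, (\ref{eq:w}) gives $\tau\sum_l|w_l(t)|\le\lambda n^{-\gamma/4}/(1+t^2)$. By (\ref{eq:cauchy}), every $G_\xi$ is a probability measure with $|dG_\xi/dG_*-1|\le\theta$, where $\theta=n^{-\gamma/5}$.

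Use the subscript $\xi$ for quantities computed under $G_\xi$. Then $|f_{j,\xi}/f_j-1|\le\theta$ on $\mathbb R$, and $|f_{2,\xi}'-f_2'|\le\theta\,|p_2'|*G_*\le C\theta k^{1/2}$. By (\ref{eq:score}),
\begin{equation}\label{eq:rxi}
|r_\xi-r|\le C\theta k^{-1/2}\quad\text{on }J .
\end{equation}

\emph{Step 3: sensitivity of the Bayes rule.} We have
\[
\frac{\partial r_\xi}{\partial\xi_l}=\frac{K_1*h_l-r_\xi\,(K_2*h_l)}{f_{2,\xi}}.
\]
Define
\[
A_l=K_1*h_l-r\,(K_2*h_l)=-a_2^{-1}K_2*h_l'+(1-r)(K_2*h_l),
\]
so that $A_l(y_l)=\int\ell_{y_l}u_{y_l}$. By (i), (ii) and Fourier inversion, $\|h_l^{(j)}\|_\infty\le C\Omega^{j+1/2}\le\lambda k^{j/2+1/4}$ for $j=0,1,2$. Lemma \ref{lem:basic}(a) then gives $|A_l|\le\lambda k^{-1/4}$ and $|A_l'|\le\lambda k^{1/4}$ on $J$. Combining these bounds with (\ref{eq:rxi}) and $|J_l|\le Ck^{-1/2}n^{-\gamma/8}$, we obtain
\begin{equation}\label{eq:deriv}
\left|f_2(y)\frac{\partial r_\xi(y)}{\partial\xi_l}-A_l(y_l)\right|\le\lambda k^{-1/4}n^{-\gamma/8},\qquad y\in J_l,\quad\xi\in[-\tau,\tau]^d .
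\end{equation}
By (iii) and the choice of $y_l$,
\begin{equation}\label{eq:BA}
B(y)\le A_l(y_l)^2\le\lambda k^{-1/2},\qquad y\in J_l .
\end{equation}

\emph{Step 4: the information inequality.} We use the following case of the van Trees inequality (\citealp{Gill:Levit:1995}). Let a scalar parameter $x$ have density $\tau^{-1}\cos^2\{\pi x/(2\tau)\}$ on $[-\tau,\tau]$. Given $x$, let $N$ observations be independent with a positive density that is affine in $x$ and has Fisher information at most $I$. Then every statistic $T$ and every continuously differentiable $\phi$ satisfy
\[
E\{T-\phi(x)\}^2\ge\frac{\{E\phi'(x)\}^2}{NI+\pi^2/\tau^2}.
\]

Draw $\xi_1,\ldots,\xi_d$ independently from this density. For $y\in J_l$, condition on all coordinates except $\xi_l$, and take $T=\hat r(y)$ and $\phi(\xi_l)=r_\xi(y)$. The Fisher information is $\int h_l^2/f_{0,\xi}\le1/(1-\theta)$, and $\pi^2/\tau^2=\pi^2Nn^{-\gamma/4}$. The denominator is therefore $N\{1+O(\theta)\}$. By (\ref{eq:deriv}) and (\ref{eq:BA}),
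\[
NE\{\hat r(y)-r_\xi(y)\}^2\ge\frac{B(y)-\lambda k^{-1/2}n^{-\gamma/8}}{f_2(y)^2},\qquad y\in J,
\]
where the expectation is over $\xi$ and the data. Using $f_{2,\xi}\ge(1-\theta)f_2$ in (\ref{eq:rep}), the average of $NR(\hat\sigma^2,G_\xi)$ is at least
\[
\frac{a_2}{a_1}\int_J\frac B{f_2}-\lambda k^{-1/2}n^{-\gamma/8}.
\]
Some $G_\xi$ therefore satisfies the stated bound. None of the constants depends on the estimator. \qed

\vspace{2ex}
We now prepare the two applications of Lemma \ref{lem:lower}. Given $G_0$ and $\epsilon$, take
\[
G_*=(1-\epsilon/2)G_0+(\epsilon/2)G_1 .
\]
In Setting B, $G_1$ is the standard Cauchy distribution. In Setting A, choose $\delta'\in(\delta,M)$ with $\delta'|J|<1$. The density of $G_1$ is then $\delta'\mathbb I_J$ plus $1-\delta'|J|$ times a Cauchy density, whose scale is so large that the supremum of the sum is less than $M$. In both settings (\ref{eq:cauchy}) holds. For large $N$, the priors supplied by Lemma \ref{lem:lower} lie in $\cU(G_0,3\epsilon/4)$. In Setting A they also lie in $\cG$, with densities bounded by a constant smaller than $M$.

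The mass of $[-1,1]$ under $p_0$ is bounded away from zero, so $f(x)\ge c/(1+x^2)$. With Lemma \ref{lem:basic}(a), for $y\in J$,
\[
\left|\frac1{f(y-z)}-\frac1{f(y)}\right|\le C(1+z^2)\min(1,k^{1/2}|z|)\le C(k^{1/2}|z|+z^2).
\]
Consequently,
\begin{equation}\label{eq:Q}
\left|Q_y(u)-\frac{\|u\|_2^2}{f(y)}\right|\le C\left(k^{1/2}\|u\|_2\|zu\|_2+\|zu\|_2^2\right).
\end{equation}
Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one for $|x|\le1-2\gamma$ and to zero for $|x|\ge1-\gamma$. Put $\Omega'=(1-2\gamma)\Omega$.

\vspace{2ex}
\textbf{Proof of Theorem \ref{thm:lower}.} The upper bound is contained in Theorem \ref{thm:upper}. For the lower bound, let $m=\min(\Omega,k)$ and define the real function $u$ by $\tilde u(\omega)=\tilde K(\omega)\chi(\omega/\Omega)$. Then
\begin{equation}\label{eq:uder}
\|\tilde u^{(j)}\|_2^2\le Cm^{3-2j}/k^2,\qquad j=0,1,2 .
\end{equation}
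Indeed, if $\Omega\le k$, then $|\tilde K^{(j)}|\le C\Omega^{1-j}/k$ on $[-\Omega,\Omega]$. If $\Omega>k$, we use $\|\tilde K^{(j)}\|_2^2\le Ck^{1-2j}$. In both cases the $j$-th derivative of $\chi(\cdot/\Omega)$ is $O(m^{-j})$, and Leibniz's rule gives (\ref{eq:uder}).

By (\ref{eq:Knorm}), $\|u\|_2^2\ge\|K^{\Omega'}\|_2^2\ge cm^3/k^2$. Hence $\|z^ju\|_2\le Cm^{-j}\|u\|_2$ for $j=1,2$. Since $m/k^{1/2}\to\infty$, (\ref{eq:Q}) yields $Q_y(u)=\{1+o(1)\}\|u\|_2^2/f(y)$. The functions $u_y=u/Q_y(u)^{1/2}$ thus satisfy conditions (i) and (ii) of Lemma \ref{lem:lower}.

By (\ref{eq:K}), $\int K_2u$ is a multiple of $\int\omega|\tilde K_2(\omega)|^2\chi(\omega/\Omega)\,d\omega$, which is zero. As $\chi\ge\chi^2$, we get $\int\ell_yu=\int Ku\ge\|u\|_2^2$. Therefore
\[
\left(\int\ell_yu_y\right)^2\ge\{1-o(1)\}f(y)\|K^{\Omega'}\|_2^2\ge\{1-o(1)\}(1-2\gamma)^3f(y)\,\frac k8\,\rho(v_N).
\]
The last step uses (\ref{eq:Knorm}) and the inequality $\rho(tv)\ge t^3\rho(v)$ for $0<t\le1$, which follows by rescaling the integral in (\ref{eq:rho}).

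Take the right side as $B(y)$, with the $o(1)$ term chosen independently of $y$. The remainder in Lemma \ref{lem:lower} is negligible, because $k\rho(v_N)\asymp m^3/k^2\gg k^{-1/2}$. The minimax regret in the theorem is thus at least $\{1-o(1)\}(1-2\gamma)^3\rho(v_N)k|J|/(8N)$. Let $\gamma\downarrow0$. \qed

\vspace{2ex}
\textbf{Proof of Theorem \ref{thm:fixed}.} For any $G$ in Setting B, put $\zeta_y(z)=\ell_y(z)f(y-z)$. Both $\ell_y$ and $\zeta_y$ vanish for $z>0$. On $(-\infty,0]$, they and their first two derivatives are bounded by $Ce^{a_2z}$. Also $\ell_y(0)=a_1$. Integrating by parts twice gives, as $|\omega|\to\infty$,
\begin{equation}\label{eq:expand}
\tilde\ell_y=\frac{a_1}{\ii\omega}+O(\omega^{-2}),\qquad
\tilde\zeta_y=\frac{a_1f(y)}{\ii\omega}+O(\omega^{-2}),\qquad
|\tilde\ell_y'|+|\tilde\zeta_y'|=O(\omega^{-2}).
\end{equation}

Let $q=\ell_y-\ell_y^\Omega$. By (\ref{eq:expand}) and Parseval's identity,
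\[
\|q\|_2^2=\frac{a_1^2}{\pi\Omega}+O(\Omega^{-2}),\qquad
\int q\zeta_y=\frac{a_1^2f(y)}{\pi\Omega}+O(\Omega^{-2}),\qquad
\TV(\tilde q)=O(\Omega^{-1}).
\]
Lemma \ref{lem:basic}(c) gives $\|q\|_y^2=a_1^2f(y)/(\pi\Omega)+O(\Omega^{-3/2})$. Hence
\[
\|\ell_y^\Omega\|_y^2=\|\ell_y\|_y^2-2\int q\zeta_y+\|q\|_y^2=\|\ell_y\|_y^2-\frac{a_1^2f(y)}{\pi\Omega}+O(\Omega^{-3/2}).
\]
Since $\pi\Omega\sim\log N$ and $\eta=o(1/\log N)$, Lemma \ref{lem:lin} proves (\ref{eq:fixedupper}). As $c\le S(G)\le C$, the lower limit in (\ref{eq:fixedlower}) is at least one.

For the converse, work under $G_*$. Define $U_y$ by $\tilde U_y(\omega)=\tilde\zeta_y(\omega)\chi(\omega/\Omega)$, and now let $q=\zeta_y-U_y$. By (\ref{eq:expand}),
\[
\|q\|_2^2\le\frac{a_1^2f(y)^2}{\pi\Omega'}+C\Omega^{-2},\qquad\|zq\|_2\le C\Omega^{-3/2}.
\]
Then (\ref{eq:Q}) gives
\[
Q_y(q)\le\frac{a_1^2f(y)}{\pi\Omega'}+C\Omega^{-2}.
\]
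In particular, $Q_y(U_y)$ converges uniformly to $Q_y(\zeta_y)=\|\ell_y\|_y^2$, which is continuous and positive on $J$.

We have $\tilde U_y(0)=\int\zeta_y=f_1(y)-r(y)f_2(y)=0$. Also $\|(1+z^2)U_y\|_2\le C$, because $\zeta_y$ satisfies the same bound and the derivatives of $\chi(\cdot/\Omega)$ are bounded. The functions $u_y=U_y/Q_y(U_y)^{1/2}$ therefore satisfy conditions (i) and (ii) of Lemma \ref{lem:lower}. Moreover,
\[
\left(\int\ell_yu_y\right)^2=\frac{(\int\ell_yU_y)^2}{Q_y(U_y)}\ge2\int\ell_yU_y-Q_y(U_y)=\|\ell_y\|_y^2-Q_y(q).
\]

Apply the lemma with $B(y)=\|\ell_y\|_y^2-a_1^2f(y)/(\pi\Omega')-C\Omega^{-2}$. For every estimator, it supplies $G\in\cU(G_0,\epsilon)$ with
\[
NR(\hat\sigma^2,G)\ge W(G_*)-\frac{S(G_*)+o(1)}{(1-2\gamma)\log N},
\]
where the $o(1)$ term does not depend on the estimator. Passing from $G_*$ to $G$ changes each $f_j$, and hence $r$, by a factor $1+O(n^{-\gamma/5})$. Thus $W$ and $S$ change by $O(n^{-\gamma/5})=o(1/\log N)$. Comparing with the first expansion in (\ref{eq:fixedupper}), the upper limit in (\ref{eq:fixedlower}) is at most $1/(1-2\gamma)$. Let $\gamma\downarrow0$. \qed

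\vspace{2ex}
\textbf{Proof of Corollary \ref{cor:phase}.} We have $\Psi(v_N)=\log n/k$ and $\log n\asymp\log N$. So $v_N\to\infty$ if and only if $k=o(\log N)$, and $v_N$ is bounded away from zero if and only if $k=O(\log N)$. As $v\to0$, $\Psi(v)\sim v^2/2$ and $\rho(v)\sim4v^3/(3\pi)$. The assertions follow from Theorems \ref{thm:upper} and \ref{thm:lower}. \qed

\vspace{2ex}
\textbf{Proof of Corollary \ref{cor:pool}.} The estimator $\hat\sigma_U^2$ has $\hat r=1$. By (\ref{eq:rep}) and (\ref{eq:score}),
\[
R(\hat\sigma_U^2,G)=\frac1{a_1a_2}\int_J\frac{f_2'^2}{f_2}.
\]
As $k\to\infty$, the density $p_2$ concentrates at zero. Hence $f_2\to g$ and $f_2'=p_2*g'\to g'$ boundedly, while $f_2\ge c$ on $J$. It follows that $R(\hat\sigma_U^2,G)\sim4I_J/k^2$. Now use Theorem \ref{thm:upper} and the bound $\rho(v)\le C\Psi(v)^{3/2}$, which holds for all $v>0$. \qed

\vspace{2ex}
\textbf{Proof of Corollary \ref{cor:generic}.} For fixed $N$ and $k$, convergence of priors in total variation implies uniform convergence of $f,f_1,f_2$. Thus $W$ and $S$ are continuous. Write the expectation in (\ref{eq:rep}) as an integral against the joint density of $Y_1,\ldots,Y_N$. Fatou's lemma then shows that $R(\hat\sigma^2,\cdot)$ is lower semicontinuous.

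(i) Condition the prior supplied by Lemma \ref{lem:lower} on $[-T,T]$ and let $T\to\infty$, with $N$ fixed. For large $T$, the conditioned prior remains in $\cU(G_0,\epsilon)$, and also in $\cG$ in Setting A. The lower bounds carry over by the continuity properties above. The upper bounds hold on any subclass.

(ii) By Theorem \ref{thm:upper}, the first exceptional set is the union, over positive integers $j$ and $N_0$, of the sets
\[
\left\{G\in\cG:\ R(\hat\sigma^2,G)\le\left(1-\frac1j\right)\rho(v_N)\frac{k|J|}{8N}\text{ for all }N\ge N_0\right\}.
\]
Each is closed by lower semicontinuity, and has empty interior in $\cG$ by Theorem \ref{thm:lower}. For fixed $k$, replace the right side of the inequality by $W(G)/N-(1+1/j)S(G)/(N\log N)$ and use Theorem \ref{thm:fixed}. \qed

\vspace{2ex}
\textbf{Proof of Corollary \ref{cor:ps}.} Each coordinate of a vector estimator has the form (\ref{eq:form}) for some function $\hat r_i$ of the other $N$ observations. By exchangeability, the post-selection regret is the sum of the corresponding $N+1$ quantities (\ref{eq:rep}). For $\sF$ and $\sBL$ these quantities are equal, which gives the regret expansions. In general, (\ref{eq:rep}) is convex in $\hat r$, so their average is at least the regret of the single rule $(N+1)^{-1}\sum_i\hat r_i$. This gives the lower bounds.

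Including the estimated coordinate in (\ref{eq:KZ}) adds $K_1(0)/N=a_1/N$ to $\hat f_1^\infty$. It leaves $\hat f_2^\infty$ unchanged, since $K_2(0)=0$. In the proof of Lemma \ref{lem:lin}, the bias $\beta_1$ becomes $a_1/N=o(\eta)$, and $NED^2$ increases by $a_1^2/N$. This increase is $o(k)$ in Setting A and $o(1/\log N)$ in Setting B, so the expansions for $\sF$ are unchanged. \qed

\end{document}
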